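# Stability Thresholds of Douglas-Rachford Prediction-Correction for Nonsmooth Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many correction steps keep a prediction-correction scheme stable when both its Taylor prediction and its correction are computed by Douglas-Rachford splitting. For $m$-strongly convex, $L$-smooth costs plus a nonsmooth term, we determine this number up to an absolute constant. The answer covers every prediction horizon, every step-size in $[1/L,1/m]$, and two natural warm starts. Let $\kappa=L/m$. At the rate-optimal step-size, a single prediction step requires order $\sqrt\kappa\ln\kappa$ corrections if the primal variable is passed between phases. If the auxiliary variable is passed instead, order $\kappa^{1/4}$ corrections are necessary and sufficient for any fixed horizon of at least two steps. With exact prediction the smallest threshold has order $\sqrt{\kappa\ln\kappa}$, and the rate-optimal step-size does not attain it.

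**Index Terms:** time-varying optimization, prediction-correction, Douglas-Rachford, warm start, global stability

## I. Introduction

Consider the task of tracking

$$x^*(t)=\arg\min_{x\in\mathbb R^n}\{f(x;t)+g(x)\},\tag{1}$$

where $f(\cdot;t)$ is $m$-strongly convex and $L$-smooth, $g$ is convex, and the cost is revealed at the times $t_k=kT_s$. Applications in control, signal processing and power systems are surveyed in [2].

Prediction-correction methods [3], [4] apply $P$ solver steps to a Taylor model of the next cost, and then $C$ steps to the cost itself. Bastianello, Simonetto and Carli [1] extended them to (1), with Douglas-Rachford splitting (DRS) as one of the solvers. Let $\rho$ be the step-size, $\zeta$ the contraction factor of DRS, $\kappa=L/m$, and $\chi=(1+\rho L)/(1+\rho m)$. They prove global tracking when

$$\chi\zeta^C\left[\chi\zeta^P+2\kappa(\chi\zeta^P+1)\right]<1,\tag{2}$$

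and they suggest choosing $\rho$ to minimize $\zeta$. The factor $2\kappa$ persists in the later analysis [5], and in the gradient-based bound used for budget allocation in [6]. Predictors based on extrapolation [5], [7] have different dynamics and are not treated here.

DRS iterates on an auxiliary variable whose relation to $x$ depends on the cost. When the cost is exchanged for its model, or back, only one of the two variables can be preserved. The analysis of [1] preserves $x$, and this is the origin of $\chi$. *Can these exchanges destabilize the method, and how much correction does each choice require?*

We give matching upper and lower bounds. They show that (2) has the right order at the step-size suggested in [1], but that another warm start or step-size can reduce the required number of corrections by a power of $\kappa$. To our knowledge, no necessary condition was previously available for this scheme.

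Our Lyapunov function builds on the Douglas-Rachford envelope [8]. Descent properties for restricted step-sizes appear in [9], [10], and [10] uses them to globalize Newton-type steps by line search. Here the step-size is arbitrary and there is no safeguard. We also borrow three ideas: adding squared increments to a Lagrangian [11], comparing a gradient flow with an arbitrary reference point [12], and the spiralling of DRS on two lines [13].

*Organization.* Section II defines the algorithm. Section III states the bounds and proves the result on perturbed DRS behind them. Section IV gives an explicit divergent instance, and Section V lists open questions. The remaining proofs are in the Appendices.

*Basic definitions.* We write $\mathcal S_{m,L}$ for the $m$-strongly convex functions with $L$-Lipschitz gradient, and $\Gamma_0$ for the closed, convex, proper functions. We set $\operatorname{prox}_{\rho\varphi}=(I+\rho\partial\varphi)^{-1}$ and $\operatorname{refl}_{\rho\varphi}=2\operatorname{prox}_{\rho\varphi}-I$. The symbol $\asymp$ denotes equality up to absolute constant factors.

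## II. Prediction-Correction and Warm Starts

We work under the hypotheses of [1].

**Assumption 1.** For all $t$, $f(\cdot;t)$ is twice differentiable and lies in $\mathcal S_{m,L}$. Also $g\in\Gamma_0$.

**Assumption 2.** $\|\nabla_{tx}f\|\le C_0$ everywhere.

**Assumption 3.** $f$ is three times differentiable, and $\nabla_{xxx}f$, $\nabla_{xtx}f$, $\nabla_{ttx}f$ are bounded.

### A. Prediction-correction

Write $f_k=f(\cdot;t_k)$ and $x_k^*=x^*(t_k)$. Given the estimate $x_k$, the model of $f_{k+1}$ is the quadratic $h_k\in\mathcal S_{m,L}$ with

$$\nabla h_k(x)=\nabla f_k(x_k)+\nabla^2f_k(x_k)(x-x_k)+T_s\nabla_{tx}f(x_k;t_k).\tag{3}$$

### B. Douglas-Rachford splitting

For $\varphi\in\mathcal S_{m,L}$ let $\mathcal T_\varphi=\frac12(I+\operatorname{refl}_{\rho g}\circ\operatorname{refl}_{\rho\varphi})$. Define a slow and a fast time scale by

$$S=1+\max\Big\{\rho L,\frac1{\rho m}\Big\},\qquad D=1+\min\Big\{\rho L,\frac1{\rho m}\Big\},\tag{4}$$

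so that $(S-1)(D-1)=\kappa$.

We use the following standard facts [1], [14]. The map $\operatorname{prox}_{\rho\varphi}$ is $(1+\rho m)^{-1}$-Lipschitz. The operator $\mathcal T_\varphi$ is a contraction with factor $\zeta=1-1/S$. Its fixed point is $x^*+\rho\nabla\varphi(x^*)$, where $x^*$ minimizes $\varphi+g$.

### C. Warm starts

The *primal* warm start resets the auxiliary variable $z$ so as to preserve $x$; this is the method analyzed in [1]. The *auxiliary* warm start leaves $z$ unchanged. We allow $P\in\{1,2,\dots,\infty\}$, where $P=\infty$ means exact prediction.

> **Algorithm 1.** Given $x_0$, set $z_0=x_0+\rho\nabla f_0(x_0)$. For $k=0,1,\dots$:
>
> 1. Set $w=x_k+\rho\nabla h_k(x_k)$ (primal) or $w=z_k$ (auxiliary).
> 2. Predict: $\hat z_k=\mathcal T_{h_k}^Pw$ and $\tilde x_k=\operatorname{prox}_{\rho h_k}(\hat z_k)$.
> 3. Observe $f_{k+1}$. Set $\tilde z_k=\tilde x_k+\rho\nabla f_{k+1}(\tilde x_k)$ (primal) or $\tilde z_k=\hat z_k$ (auxiliary).
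> 4. Correct: $z_{k+1}=\mathcal T_{f_{k+1}}^C\tilde z_k$ and $x_{k+1}=\operatorname{prox}_{\rho f_{k+1}}(z_{k+1})$.

## III. Convergence Analysis

Let $\Pi=\min\{P,S\}$. Put $J=\chi\Pi$ for the primal warm start and $J=\Pi$ for the auxiliary one, and define

$$\Phi(J)=S\ln\Big(1+\frac JS\Big)+D\ln\Big(1+\frac J{\sqrt D}\Big).\tag{5}$$

**Theorem 1.** Let Assumptions 1–2 hold, let $\rho>0$, and let $C\ge255\,\Phi(J)$. There are $K>0$ and $\mu\in(0,1)$, depending only on $m,L,\rho,P$, such that for every $x_0$ and $T_s$,

$$\|x_k-x_k^*\|\le K\big(\mu^k\|x_0-x_0^*\|+C_0T_s\big).\tag{6}$$

If Assumption 3 also holds, then for every $x_0$,

$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\zeta^{P+C}}{1-\zeta^{P+C}}(S+1)\rho C_0T_s+O(T_s^2).\tag{7}$$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\rho\in[1/L,1/m]$ and $1\le C\le c\,\Phi(J)$, and for the auxiliary warm start let $P\ge2$. Then there are a *time-invariant* problem in dimension $n\le2$ satisfying Assumptions 1–3 and a point $x_0$ such that $\|x_k-x_k^*\|\to\infty$ geometrically. In this problem $f$ is $C^\infty$ and $g$ is the indicator function of a polyhedral cone.

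Let $C^\star$ be the least positive integer such that, for all $C\ge C^\star$, the error is bounded for every $x_0$ and every problem satisfying Assumptions 1–2. For $\rho$ and $P$ as in Theorem 2, the two results give

$$C^\star\asymp\Phi(J).$$

**Remark 1.** For $\kappa\ge3$, evaluating (5) gives the following orders of $C^\star$.

| Step-size | Horizon | Primal | Auxiliary ($P\ge2$) |
|---|---|---|---|
| $1/L$ | any $P$ | $\min\{P,\kappa\}$ | $\min\{P,\kappa\}$ |
| $1/\sqrt{mL}$ (rate-optimal) | $P\le\kappa^{1/4}$ | $\sqrt\kappa\ln\kappa$ | $P\kappa^{1/4}$ |
| $1/\sqrt{mL}$ | $P=\infty$ | $\sqrt\kappa\ln\kappa$ | $\sqrt\kappa\ln\kappa$ |
| best in $[1/L,1/m]$ | $P=\infty$ | $\sqrt\kappa\ln\kappa$ | $\sqrt{\kappa\ln\kappa}$ |

In the last row, the auxiliary warm start has $\Phi\asymp S+D\ln\kappa$ with $SD\asymp\kappa$. The smallest order is attained at $\rho=(\ln\kappa)^{\pm1/2}/\sqrt{mL}$. The primal warm start has $\Phi\ge\max\{\rho L,\kappa/(\rho L)\}\ln(1+\rho L/2)$, which is at least of order $\sqrt\kappa\ln\kappa$.

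**Remark 2.** Condition (2) forces $C>(S-1)\ln(2\kappa)$ for every $P$. At $\rho=1/L$ this is of order $\kappa\ln\kappa$, whereas order $P$ suffices. Moreover, (7) is global, while the second-order bound of [1] is local. Our absolute constants are not optimized, so (2) can be numerically weaker as a requirement when $\kappa$ is moderate.

**Remark 3.** The restriction $P\ge2$ in Theorem 2 is needed. With the auxiliary warm start, one prediction step equals a true DRS step up to an error $\rho C_0T_s$ (see (16)), so every $C$ is stable.

### A. Proof of Theorems 1 and 2

Appendix I shows that Steps 1–3 move $z_k$ by at most $J$ times its fixed-point residual, up to $O(T_s)$. It then derives Theorem 1 from the result below, which allows jumps in any direction. Appendix II proves Theorem 2 by altering the Hessian of a quadratic near the points where the model is built.

**Theorem 3.** Let $\varphi\in\mathcal S_{m,L}$, $g\in\Gamma_0$ and $\rho>0$, and let $z^*$ be the fixed point of $\mathcal T=\mathcal T_\varphi$. Let $J\ge1$ and $C\ge255\,\Phi(J)$. There are $K_0>0$ and $\mu_0\in(0,1)$, depending only on $S,D,J$, such that every sequence with

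$$\xi_{k+1}=\mathcal T^C\tilde\xi_k,\qquad\|\tilde\xi_k-\xi_k\|\le J\|\xi_k-\mathcal T\xi_k\|$$

satisfies $\|\xi_k-z^*\|\le K_0\mu_0^k\|\xi_0-z^*\|$.

*Proof.* Rescale $\varphi$ and $g$ so that $\rho=1$. The argument has four parts.

*a) Two-point inequalities.* To each $z$ associate

$$x=\operatorname{prox}_\varphi(z),\quad u=z-x=\nabla\varphi(x),\quad y=\operatorname{prox}_g(x-u),\quad v=x-u-y\in\partial g(y).$$

Then $\mathcal Tz=y+u$, and the residual is $r=z-\mathcal Tz=x-y=u+v$. Put $q=u$ if $L\le1/m$, and $q=x$ otherwise. Primes refer to a second point $z'$, and $\Delta$ means primed minus unprimed, with $\Delta\mathcal T=\mathcal Tz'-\mathcal Tz$.

Smoothness in the first case, and strong convexity in the second, give

$$\varphi(x')-\varphi(x)-\langle u,\Delta x\rangle\ge\|\Delta q\|^2/(2D).\tag{8}$$

Direct expansion shows $\langle\Delta\mathcal T,\Delta r\rangle=\langle\Delta x,\Delta u\rangle+\langle\Delta y,\Delta v\rangle$. Using (8) in both directions and the monotonicity of $\partial g$, we obtain

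$$\|\Delta\mathcal T\|^2+\|\Delta r\|^2+\tfrac2D\|\Delta q\|^2\le\|\Delta z\|^2.\tag{9}$$

In particular, $r$ is nonexpansive. Together with the contraction property, this gives $\|r\|\le\|z-z^*\|\le S\|r\|$.

Let $\Lambda_0(z)=\varphi(x)+g(y)-\langle u,r\rangle$. By (8) and the subgradient inequality for $g$,

$$\Delta\Lambda_0\ge\langle r,\Delta y\rangle-\langle r',\Delta u\rangle+\|\Delta q\|^2/(2D).$$

If $q=u$, set $\Lambda=\Lambda_0$, exchange the two points, and substitute $\Delta y=\Delta\mathcal T-\Delta u$. If $q=x$, set $\Lambda=-\Lambda_0-\|r\|^2$, and substitute $\Delta y=\Delta x-\Delta r$ and $\Delta u=\Delta\mathcal T-\Delta y$. Both cases yield

$$\Delta\Lambda\le\langle r',\Delta\mathcal T\rangle-\langle r+r',\Delta q\rangle-\|\Delta q\|^2/(2D).\tag{10}$$

*b) Lyapunov function.* Let $V=\Lambda-\Lambda(z^*)+3D\|r\|^2$. Maximizing the right side of (10) over $\Delta q$ gives

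$$\Delta V\le\langle r',\Delta\mathcal T\rangle+4D\|r'\|^2-2D\|r\|^2.\tag{11}$$

Taking each of the two points in turn equal to $z^*$ shows $0\le V\le5S\|r\|^2$.

Now take $z'=\mathcal Tz$, so that $\Delta z=-r$ and $\Delta\mathcal T=-r'$. By (9),

$$\sigma:=\|r\|^2-\|r'\|^2\ge\|\Delta r\|^2+\tfrac2D\|\Delta q\|^2.$$

By (10), $\Delta\Lambda\le-\|r'\|^2+2\|r\|\|\Delta q\|\le-\frac12\|r\|^2+(1+D)\sigma$. Since $D\ge1$,

$$V(\mathcal Tz)\le V(z)-\tfrac12\|r(z)\|^2-D\|r(\mathcal Tz)-r(z)\|^2.\tag{12}$$

Thus $V$ and $\|r\|$ are both nonincreasing along orbits.

*c) Comparison of two orbits.* We claim that if $E\ge\max\{\|z-w\|,\|r(w)\|\}$, then for all $N\ge1$,

$$V(\mathcal T^Nz)\le V(w)+130DE^2/N.\tag{13}$$

Write $z^j=\mathcal T^jz$, $w^j=\mathcal T^jw$, $e_j=z^j-w^j$, $s_j=r(w^j)$ and $q_j=q(z^j)-q(w^j)$. Then $\|e_j\|,\|s_j\|\le E$, and $d_j:=r(z^j)-s_j=e_j-e_{j+1}$. By (9),

$$\nu_j:=\|e_j\|^2-\|e_{j+1}\|^2\ge\|d_j\|^2+\tfrac2D\|q_j\|^2,\qquad\sum_j\nu_j\le E^2.$$

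We have $\langle d_j,e_{j+1}\rangle\le\nu_j/2$ and $|\langle d_j,q_j\rangle|\le D\nu_j/2$. Hence (10) gives

$$V(z^j)-V(w^j)\le4D\nu_j+\langle s_j,e_{j+1}-2q_j\rangle+6D\langle s_j,e_j-e_{j+1}\rangle.$$

Multiply by $n_j=N-j$ and sum over $0\le j<N$. The first term contributes at most $4DNE^2$. By Young's inequality, the second contributes at most

$$\tfrac18\sum n_j^2\|s_j\|^2+2\sum\|e_{j+1}-2q_j\|^2\le\tfrac18\sum n_j^2\|s_j\|^2+12DNE^2.$$

After summation by parts, the third contributes

$$6D\Big[N\langle s_0,e_0\rangle+\sum\langle n_j(s_{j+1}-s_j)-s_{j+1},e_{j+1}\rangle\Big]\le\tfrac D4\sum n_j^2\|s_{j+1}-s_j\|^2+48DNE^2.$$

Set $\varepsilon_j=\frac12\|s_j\|^2+D\|s_{j+1}-s_j\|^2$, which is at most $2DE^2$. We have shown

$$\sum n_j\big(V(z^j)-V(w^j)\big)\le64DNE^2+\tfrac14\sum n_j^2\varepsilon_j.$$

On the other hand, (12) gives

$$\sum n_j\big(V(w)-V(w^j)\big)\ge\sum\tfrac12n_j(n_j-1)\varepsilon_j\ge\tfrac14\sum n_j^2\varepsilon_j-\tfrac14\varepsilon_{N-1}.$$

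Subtracting, $\sum n_j(V(z^j)-V(w))\le65DNE^2$. Since $V(z^j)\ge V(z^N)$ and $\sum n_j\ge N^2/2$, inequality (13) follows.

*d) Absorbing a jump.* Write $\Phi=\Phi(J)$ and $N=\lceil50\Phi\rceil$. As $\Phi\ge2\ln2>1$, we have $C\ge5N$. Let $s=\|r(w)\|$ and $\|z-w\|\le Js$. We claim that the nonincreasing sequence $G_j=V(z^j)-V(w)$ satisfies

$$G_{4N}\le Ns^2/4.\tag{14}$$

This is trivial if $s=0$, so let $s>0$. If $J\le\sqrt D$, then $N\ge50J\sqrt D\ln2\ge34J\sqrt D$, and (13) with $E=Js$ proves (14).

Suppose that $J>\sqrt D$. Then $N\ge34D$. Put $E=\min\{J,\Phi\}s$. Since $t/(1+t)\le\ln(1+t)$,

$$\|z^N-w^N\|\le e^{-N/S}Js\le\frac{Js}{1+J/S}\le E.$$

Applying (13) to the pair $z^N,w^N$ gives $G_{2N}\le4E^2$. For $j\ge N$, inequalities (11), (12) and $V(w^j)\le V(w)$ give

$$G_j\le E\|r(z^j)\|+4D\|r(z^j)\|^2,\qquad G_j-G_{j+1}\ge\tfrac12\|r(z^j)\|^2.\tag{15}$$

By Young's inequality, these imply $G_j-E^2/(4D)\le10D(G_j-G_{j+1})$. Since $e^{-N/(10D)}\le D/J^2$, it follows that

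$$G_{3N}\le\frac{E^2}{4D}+4E^2e^{-N/(10D)}\le\frac{E^2}{4D}+4Ds^2.$$

If $G_{3N}>E^2/D$, this gives $G_{3N}\le16Ds^2/3$, which proves (14).

Otherwise, for $j\ge3N$ and as long as $G_j>0$, the first inequality in (15) forces $\|r(z^j)\|\ge G_j/(3E)$. Hence $G_{j+1}\le G_j-G_j^2/(18E^2)$. Taking reciprocals yields $G_{4N}\le18E^2/N\le Ns^2/4$, so (14) holds again.

Finally let $U=V+\frac N2\|r\|^2$. Applying (12) to the remaining $C-4N\ge N$ steps gives

$$U(\mathcal T^Cz)\le V(z^{4N})\le U(w)-\tfrac N4\|r(w)\|^2.$$

Because $\frac N2\|r\|^2\le U\le(5S+\frac N2)\|r\|^2$, the values $U(\xi_k)$ decay geometrically. The bounds $\|r\|\le\|z-z^*\|\le S\|r\|$ complete the proof. ∎

## IV. Numerical Example

The constant $c$ in Theorem 2 is small, but divergence already occurs for ordinary parameters. The figures below come from a closed-form calculation.

### A. Problem formulation

Take $m=1/11$, $L=11$ and the rate-optimal step-size $\rho=1$, with $P=1$ and $C=5$. Let $g$ be the indicator of the first axis of $\mathbb R^2$, and let

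$$A=\begin{pmatrix}1&3\\3&10\end{pmatrix},\qquad B=\tfrac1{10}I.$$

Both spectra lie in $(m,L)$. Consider the cost $\frac12x^\top Ax$ with model Hessian $B$. Its DRS operator $T$ is multiplication by the complex number $(11+3i)/13$.

### B. Results

By (18), one pass with the primal warm start is $M=T^5\big(I-\frac{10}{11}(I+A)(I-T)\big)$. We find

$$\operatorname{tr}M=-\frac{5524208}{4084223},\qquad\det M=\frac{(10/13)^5}{121},$$

so $M$ has a real eigenvalue close to $-1.35$.

Lemma 1 below turns this into a smooth time-invariant problem on which Algorithm 1, using exact Hessians, has iterates growing by a factor of about $1.35$ per sample. On the same problem, omitting the prediction multiplies $\|z_k-z^*\|$ by at most $(11/12)^5<0.65$ per sample. The auxiliary warm start multiplies it by at most $(11/12)^6<0.60$.

## V. Conclusions and Future Directions

Formula (5) gives, up to an absolute constant, the number of corrections needed to stabilize Douglas-Rachford prediction-correction. It shows that the auxiliary warm start is never worse in order and can be much better. It also shows that the fastest step-size need not be the most stable one. Sharp constants, relaxed splittings, and different step-sizes for the two phases are left open.

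## Appendix I: Proof of Theorem 1

### A. Size of the jump

Let $\varphi,\psi\in\mathcal S_{m,L}$ and $x=\operatorname{prox}_{\rho\varphi}(z)$. Then $x=\operatorname{prox}_{\rho\psi}(z+\rho\nabla\psi(x)-\rho\nabla\varphi(x))$, so nonexpansiveness gives

$$\|\mathcal T_\varphi z-\mathcal T_\psi z\|\le\rho\|\nabla\varphi(x)-\nabla\psi(x)\|.\tag{16}$$

Put $\delta=\rho C_0T_s$, $\mathcal T_k=\mathcal T_{f_k}$ and $r_k=I-\mathcal T_k$, and let $z_k^*$ be the fixed point of $\mathcal T_k$. By (16), $\|\mathcal T_{k+i}z-\mathcal T_kz\|\le i\delta$, and hence $\|z_{k+i}^*-z_k^*\|\le iS\delta$.

In Step 1 we have $\|w-z_k\|\le\delta$, so $\|w-\mathcal T_{h_k}w\|\le\|r_k(z_k)\|+2\delta$. Since $\sum_{j<P}\zeta^j\le\Pi$,

$$\|\hat z_k-w\|\le\Pi\big(\|r_k(z_k)\|+2\delta\big).$$

For the primal warm start, $\|\tilde x_k-x_k\|\le\|\hat z_k-w\|/(1+\rho m)$ and $\|\tilde z_k-z_k\|\le(1+\rho L)\|\tilde x_k-x_k\|+\delta$. Both warm starts therefore satisfy

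$$\|\tilde z_k-z_k\|\le J\|r_k(z_k)\|+3J\delta.\tag{17}$$

### B. Overall error bound

Choose $n_0$ with $K_0\mu_0^{n_0}\le1/2$. Fix $k$ and set $\xi_0=z_k$. Let $\tilde\xi_i-\xi_i$ be the projection of $\tilde z_{k+i}-z_{k+i}$ onto the ball of radius $J\|r_k(\xi_i)\|$ about the origin, and let $\xi_{i+1}=\mathcal T_k^C\tilde\xi_i$. Theorem 3 applies to this sequence.

Put $\eta_i=\|z_{k+i}-\xi_i\|$. By (17), the projection moves its argument by at most $J(\eta_i+(i+3)\delta)$. Also $\mathcal T_{k+i+1}^C$ and $\mathcal T_k^C$ differ pointwise by at most $S(i+1)\delta$. Hence

$$\eta_0=0,\qquad\eta_{i+1}\le(1+J)\eta_i+(J+S)(i+3)\delta.$$

So there is $K_1$, depending only on $S,D,J$, with

$$\|z_{k+i}-z_{k+i}^*\|\le K_0\mu_0^i\|z_k-z_k^*\|+K_1\delta,\qquad0\le i\le n_0.$$

Iterating over blocks of length $n_0$, and using $\|x_k-x_k^*\|\le\|z_k-z_k^*\|\le(1+\rho L)\|x_k-x_k^*\|$, proves (6).

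### C. Second-order bound

For large $k$ we now have $\|z_k-z_k^*\|=O(T_s)$. Recall from [1] that $\|x_{k+1}^*-x_k^*\|\le C_0T_s/m$. Thus $x_{k+1}^*$, and in the primal case $\tilde x_k$, lie within $O(T_s)$ of $x_k$. By Assumption 3, $\nabla h_k-\nabla f_{k+1}=O(T_s^2)$ at these points.

It follows that $\tilde z_k-\hat z_k=O(T_s^2)$ and, by (16), that $\mathcal T_{h_k}z_{k+1}^*-z_{k+1}^*=O(T_s^2)$. Therefore

$$\|z_{k+1}-z_{k+1}^*\|\le\zeta^{P+C}\big(\|z_k-z_k^*\|+(S+1)\delta\big)+O(T_s^2),$$

which gives (7). ∎

## Appendix II: Proof of Theorem 2

Rescale so that $\rho=1$. Put $a=m/(1+m)$ and $b=1/(1+L)$. Then $\{1/a,1/b\}=\{S,D\}$, $D\ge2$ and $\chi\le1/b$. Throughout, "large" and "small" refer to absolute constants.

### A. Reduction to quadratic costs

Call a symmetric matrix *admissible* if its spectrum lies in $(b,1-a)$. For admissible $Q$ and $\hat Q$, the matrices $A=Q^{-1}-I$ and $B=\hat Q^{-1}-I$ have spectra in $(m,L)$.

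The *surrogate scheme* is Algorithm 1 for the cost $\frac12x^\top Ax$, with $B$ replacing the Hessian in (3). Its cost has proximal map $Q$, and its model has proximal map $z\mapsto Qz_k+\hat Q(z-z_k)$. We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

**Lemma 1.** Suppose a run of the surrogate scheme has $z_0\ne0$. Suppose also that $z_k$, $\tilde z_k$ and the correction iterates of pass $k$ are $\lambda^k$ times those of pass $0$, where $\lambda$ is real or complex and $|\lambda|>1$. Then Algorithm 1 produces the same run for some time-invariant $C^\infty$ cost satisfying Assumptions 1–3.

*Proof.* Let $F$ be the finite set of these points in pass $0$. The point $z_0$ is isolated in $Z=\bigcup_{k\in\mathbb Z}\lambda^kF$. By scaling, there is $R>0$ such that each $x_k=Qz_k$, $k\ge0$, is at distance at least $3R$ from the rest of $QZ$.

Take a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Define

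$$\psi(x)=\tfrac12\,\omega\big(\epsilon\ln(\|x\|/R)\big)\,x^\top(B-A)x,\qquad f(x)=\tfrac12x^\top Ax+\sum_{k\ge0}\psi(x-x_k),$$

with $\psi(0)=0$. The summands have disjoint supports. Uniformly in $x$, we have $A+\nabla^2\psi=(1-\omega)A+\omega B+O(\epsilon)$. So for sufficiently small $\epsilon$, the function $f$ lies in $\mathcal S_{m,L}$ and has bounded third derivative. Moreover $\nabla^2f(x_k)=B$, and $\nabla f(x)=Ax$ on $QZ$. The latter gives $\operatorname{prox}_f=Q$ on $Z$, so the two runs coincide. ∎

Suppose $g$ is the indicator of a subspace, and let $\Sigma$ be the reflection in that subspace. Put $T=\frac12(I+\Sigma(2Q-I))$, define $\hat T$ likewise from $\hat Q$, and let $Y=\sum_{j<P}\hat T^j$ and $W=\hat QY$. One surrogate pass is the linear map

$$M=\begin{cases}T^C\big(I-Y(I-T)\big)&\text{(auxiliary)},\\T^C\big(I-Q^{-1}W(I-T)\big)&\text{(primal)}.\end{cases}\tag{18}$$

Lemma 1 applies whenever $M$ has a real eigenvalue of modulus greater than $1$.

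### B. Scalar overshoot

**Example 1** (*$C\le\Pi/100$; auxiliary, or primal with $S=1/a$*). Let $n=1$. Take $g=0$ if $S=1/a$, so that $T=Q$. Otherwise take the indicator of $\{0\}$, so that $T=1-Q$. In either case $T$ and $\hat T$ may be any numbers in $(1/D,1-1/S)$.

Choose $T=1-1/(4C)$ and $\hat T=1-2/\Pi$. Then $T^C\ge3/4$ and $Y\ge\frac\Pi2(1-e^{-2})\ge40C$. In the primal case $\hat Q/Q\ge1/2$. Hence $M\le-3$.

### C. Rotations

Let $g$ be the indicator of the real axis. For $\tau\in\mathbb C$, the choice

$$Q=\begin{pmatrix}\operatorname{Re}\tau&-\operatorname{Im}\tau\\-\operatorname{Im}\tau&1-\operatorname{Re}\tau\end{pmatrix}$$

makes $T$ multiplication by $\tau$. Since $\operatorname{tr}Q=1$, the matrix is admissible if $\det Q=\operatorname{Re}\tau-|\tau|^2\ge1/D$. For large $D$ we use

$$\tau=(1-4/D)\cos\theta\,e^{i\theta},\qquad D^{-1/2}\le\theta\le\pi/4.$$

Then $\det Q\in[1/D,4/D]$ and $|1-\tau|^2\le1-\operatorname{Re}\tau\le5\theta^2$.

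**Example 2** (*auxiliary, $P\ge2$, $D$ large, $C\le10^{-4}D\ln(1+\min\{P,D\}/\sqrt D)$*). Take $\theta=D^{-1/2}$ and $p=\min\{P,D/4\}\ge2$. Build $\hat Q$ in the same way from $\hat\tau=(1-1/p)e^{-i/(8p)}$. It is admissible because $\det\hat Q\ge1/(4p)$.

Now $Y$ is a complex number with $|Y|\le p$. We have

$$\sum_{j<P}j(1-1/p)^j\ge\tfrac14\sum_{j<\lceil p\rceil}j\ge\frac{p^2}{16},\qquad\sum_{j\ge0}j^3(1-1/p)^j\le6p^4.$$

The inequality $\sin t\ge t-t^3/6$ then gives $-\operatorname{Im}Y\ge p/128-p/512\ge p/200$. For large $D$ we have $\operatorname{Im}\tau\ge\theta/2$ and $|\tau|\ge e^{-5/D}$. So $M$ is multiplication by a complex number of modulus at least

$$e^{-5C/D}\Big(1+\frac p{400\sqrt D}-\frac{5p}D\Big)\ge e^{-5C/D}\Big(1+\frac p{500\sqrt D}\Big)>1.$$

The last step uses $\ln(1+t/2000)>\ln(1+t)/2000$ for $t>0$. All updates of $z$ are complex-linear, so Lemma 1 applies.

**Example 3** (*primal, $D$ large, $C\le\frac1{36}D\ln D$*). Take $\hat Q=\frac12I$, so that $W=\gamma I$ with $\gamma=1-2^{-P}\in[\frac12,1]$. Put $t=\operatorname{tr}Q^{-1}=\det Q^{-1}\in[D/4,D]$. Then

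$$\begin{aligned}\operatorname{tr}M&=2\operatorname{Re}\tau^C-\gamma t\operatorname{Re}\big(\tau^C(1-\tau)\big),\\\det M&=|\tau|^{2C}\big(1-\gamma t(1-\operatorname{Re}\tau)+\gamma^2t|1-\tau|^2\big),\\\operatorname{Re}\big(\tau^C(1-\tau)\big)&=|\tau|^C\Big[\tfrac4D\cos(C\theta)+\big(1-\tfrac4D\big)\sin\theta\,\sin((C+1)\theta)\Big].\end{aligned}$$

Let $\theta$ be the least odd multiple of $\pi/(2C+2)$ that is at least $D^{-1/2}$. Either $\theta=\pi/(2C+2)$, in which case $\cos^C\theta\ge1/2$, or $\theta\le3D^{-1/2}$. In both cases $|\tau|^C\ge\frac12e^{-9C/D}\ge\frac12D^{-1/4}$.

For large $D$ the formulas give

$$|\operatorname{tr}M|\ge|\tau|^CD\theta/20,\qquad|\det M|\le11|\tau|^{2C}D\theta^2.$$

The eigenvalues are therefore real, and one has modulus at least $D^{1/4}/80>1$.

### D. Amplification by the primal warm start

**Example 4** (*primal, $S=1/a$, $D$ large, $D\le C\le c_4S\ln(1+D\Pi/S)$ with $c_4$ small*). Let $g$ be the indicator of the half-plane $x^{(1)}+x^{(2)}\ge0$. Take $Q=\operatorname{diag}(\beta,1-\alpha)$, with $\beta=2/D$ and $\alpha=\max\{2/S,1/C\}\le2/D$. The correction operator is

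$$\mathcal Tz=Qz+\tfrac12\big[(1-2\beta)z^{(1)}-(1-2\alpha)z^{(2)}\big]_+(1,1)^\top.$$

It preserves the nonnegative quadrant, on which

$$(\mathcal Tz)^{(1)}\le\tfrac12z^{(1)},\qquad(\mathcal Tz)^{(2)}\ge\max\big\{(1-\alpha)z^{(2)},\tfrac14z^{(1)}\big\}.$$

Let $\tilde z$ lie in the quadrant with $\tilde z^{(1)}>0$. Then $\mathcal T^C\tilde z$ has second coordinate at least $\frac14(1-\alpha)^C\tilde z^{(1)}$. The ratio of its first to its second coordinate is at most $\epsilon_0:=4(2/3)^C\le\alpha/48$.

Put $p=\min\{P,\lfloor1/(100\alpha)\rfloor\}$. Let $\hat Q$ have eigenvalue $1-1/(2p)$ on $(1,-1)^\top$ and $1/4$ on $(1,1)^\top$. Both $Q$ and $\hat Q$ are admissible.

Start a pass at $z=(\epsilon,1)^\top$ with $0\le\epsilon\le\epsilon_0$. The reflected point $(2Q-I)z$ lies in the half-plane, at distance more than $1/2$ from its boundary. The residual is thus $r=((1-\beta)\epsilon,\alpha)^\top$. By induction, the projection stays inactive during prediction, because the iterates $z-\sum_{i<j}\hat Q^ir$ remain within $4p\alpha\le1/25$ of $z$. Hence

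$$\tilde z=z-Q^{-1}Wr,\qquad W=\sum_{j=1}^P\hat Q^j.$$

The eigenvalues of $W$ lie in $[p/2,2p]$ and $[0,1/3]$ respectively, so $W_{12}\le-p/12$. It follows that $\tilde z^{(1)}\ge Dp\alpha/48$ and $\tilde z^{(2)}>0$.

One pass therefore induces a continuous map of the ratio interval $[0,\epsilon_0]$ into itself. At a fixed point of this map, the pass multiplies $z$ by

$$\lambda\ge e^{-2\alpha C}\min\{D\Pi\alpha,\,D/200\}/192.$$

If $C\le S/2$, then $\alpha=1/C$ and $D\Pi\alpha\ge1/c_4$, so $\lambda>1$. If $C>S/2$, then $\alpha=2/S$, and $X=D\Pi/S\le D$ satisfies $\ln(1+X)\ge1/(2c_4)$. In that case $\lambda\ge(1+X)^{-4c_4}X/38400>1$. Lemma 1 applies by positive homogeneity.

**Example 5** (*primal, $S=1/b$ large, $C\le c_5S\ln(1+\Pi)$*). Let $g$ be the indicator of the first axis. Take

$$H=10^{-4}\begin{pmatrix}7200&-80\\-80&1\end{pmatrix},\qquad G=H^{-1}\succ I,\qquad Q=bG,\qquad c_5=\frac1{16G_{22}}.$$

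Note that $G_{11}H_{11}=G_{22}H_{22}=9$. The matrix $T=\operatorname{diag}(0,1)+b\operatorname{diag}(1,-1)G$ has eigenvalues $\tau_1=1-bG_{22}+O(b^2)$ and $\tau_2=bG_{11}+O(b^2)$. Its spectral projections are $\operatorname{diag}(0,1)+O(b)$ and $\operatorname{diag}(1,0)+O(b)$. Conjugating (18) by $I-T$ gives

$$M'=T^C-b^{-1}T^C(I-T)HW.$$

If $C=1$, take $\hat Q=\frac14I$. Then $W$ is diagonal with entries in $[\frac14,1]$, and

$$M'=\operatorname{diag}(0,1)-\operatorname{diag}(G_{11},G_{22})HW+O(b).$$

This matrix has positive off-diagonal entries and trace below $-3$, so it has a real eigenvalue below $-1$.

If $C\ge2$, put $p=\min\{P,S^{1/4}\}$ and $\eta=1/(4\sqrt p)$, and take

$$\hat Q=\begin{pmatrix}1/4&\eta/4\\\eta/4&\eta^2\end{pmatrix},\qquad\text{so that}\qquad\hat T=\begin{pmatrix}1/4&\eta/4\\-\eta/4&1-\eta^2\end{pmatrix}.$$

The spectrum of $\hat Q$ lies in $[3/(80p),5/16]$. Hence $\hat Q$ is admissible, $\|\hat T\|\le1-3/(80p)$, and $\|W\|\le27p$. The characteristic polynomial of $\hat T$ is positive at $0$ and negative at $1-2\eta^2$, so its roots satisfy $\lambda_1>1-2\eta^2>\lambda_2>0$.

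The first row of $\hat Q$ is that of $\hat T$, and its second row is that of $I-\hat T$. Consequently

$$W_{12}=\frac\eta4\sum_{j=1}^P\frac{\lambda_1^j-\lambda_2^j}{\lambda_1-\lambda_2}\ge\frac\eta4\sum_{j<\lceil p\rceil}\lambda_1^j\ge\frac{\sqrt p}{20},\qquad W_{22}=1-(\hat T^P)_{22}\le2.$$

Uniformly in $C\ge2$,

$$M'=\tau_1^C\operatorname{diag}(0,1)(I-G_{22}HW)+O(bp).$$

Here $G_{22}(HW)_{22}=9(W_{22}-80W_{12})\le-18\sqrt p$, and

$$\tau_1^C\ge e^{-2G_{22}C/S}\ge(1+\Pi)^{-1/8}\ge(1+p)^{-1/2}.$$

For large $S$ it follows that $\operatorname{tr}M'>12$, while $\det M'=O(bp^2)=O(S^{-1/2})$. So $M'$ has a real eigenvalue greater than $1$.

### E. Divergence proof

Fix an absolute $D_0\ge e^{36}$ beyond which Examples 2–5 apply. Let

$$\Phi_1=S\ln(1+J/S),\qquad\Phi_2=D\ln\big(1+\min\{J,D\}/\sqrt D\big).$$

We have $1+J/\sqrt D\le(1+\min\{J,D\}/\sqrt D)(1+J/D)$, and $t\ln(1+J/t)$ increases with $t$. Hence $\Phi\le2\Phi_1+\Phi_2$. So $1\le C\le c\Phi$ implies $C\le3c\Phi_2$ or $C\le3c\Phi_1$. Take $c$ small.

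Suppose $C\le3c\Phi_2$. Since $\Phi_2\le D\ln(1+\sqrt D)$, this forces $D\ge D_0$. Example 2 then covers the auxiliary warm start, and Example 3 the primal one.

Suppose $C\le3c\Phi_1$. There are four cases.

- For the auxiliary warm start, $\Phi_1\le\Pi$, and Example 1 applies.
- For the primal warm start with $S=1/b$, we have $\Phi_1\le S\ln(1+\Pi)$. This forces $S\ge D_0$, and Example 5 applies.
- For the primal warm start with $S=1/a$ and $D<D_0$, we have $\Phi_1\le D_0\Pi$, and Example 1 applies.
- For the primal warm start with $S=1/a$ and $D\ge D_0$, we have $J\le D\Pi$. Example 3 applies if $C\le D$, and Example 4 applies otherwise.

In every case, Lemma 1 gives a time-invariant problem on which $\|x_k\|$ grows geometrically. ∎

## References

[1] N. Bastianello, A. Simonetto, R. Carli, "Prediction-correction splittings for nonsmooth time-varying optimization," arXiv:1903.00298, 2019.

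[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, 2020.

[3] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[4] A. Simonetto, E. Dall'Anese, "Prediction-correction algorithms for time-varying constrained optimization," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] N. Bastianello, R. Carli, A. Simonetto, "Extrapolation-based prediction-correction methods for time-varying convex optimization," *Signal Process.*, vol. 210, 2023; arXiv:2004.11709.

[6] N. Musavi, O. J. R. Chuy, M. Ornik, M. T. Hale, "Computationally constrained first-order prediction-correction approach for time-varying convex optimization," arXiv:2610.38820, 2026.

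[7] T. Kamijima, N. Marumo, A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798, 2025.

[8] P. Patrinos, L. Stella, A. Bemporad, "Douglas-Rachford splitting: Complexity estimates and accelerated variants," *IEEE Conf. Decision and Control*, 2014.

[9] D. Davis, W. Yin, "Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions," arXiv:1407.5210.

[10] A. Themelis, L. Stella, P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Accelerated and Newton-type linesearch algorithms," arXiv:2005.10230.

[11] M. Hong, D. Hajinezhad, M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," *ICML*, 2017.

[12] M. Muratori, G. Savaré, "Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties," *J. Funct. Anal.*, vol. 278, 2020.

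[13] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, X. Wang, "The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

[14] P. Giselsson, S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.
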